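\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\del}{\delta}
\newcommand{\om}{\omega}
\newcommand{\vph}{\varphi}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Queue Tails and the Longest Queue in Coded Storage Systems with Sparse Balanced Placements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ exponential servers holding files under an $(L,k)$ Maximum Distance Separable code. A request joins the $k$ shortest of the $L$ queues holding its file, with ties broken at random. The parameters $k<L$ and the load $\lambda<1$ are fixed. When every set of $L$ servers holds equally many files, the mean field limit has doubly exponential queue tails. We determine how much of this behavior survives in finite systems with far fewer files. We assume only that all servers are addressed equally often and that any two share at most a small fraction of their requests. No expansion or symmetry is needed. We show that the stationary tail of every queue follows the mean field fixed point down to a power of that fraction, and we give geometric upper and lower bounds beyond this level. If each server holds $D\to\infty$ equally popular files and any two servers share $D^{o(1)}$ files, then the longest stationary queue is, with high probability,
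\[
(1+o(1))\left(\frac{\log\log n}{\log(L-k+1)}+\frac kL\,\frac{\log n}{\log D}\right).
\]
No routing rule brings the longest queue asymptotically below the second term. The case $L=2$, $k=1$ covers the supermarket model on every simple regular graph of diverging degree.

\medskip
\noindent{\bf AMS 2020 subject classifications:} 60K25, 60K35, 90B22, 68M20.

\noindent{\bf Keywords:} Batch sampling, MDS coding, data placement, supermarket model on graphs, longest queue, mean field approximations.
\end{abstract}

\section{Introduction}

A storage system using an $(L,k)$ Maximum Distance Separable (MDS) code spreads each file over $L$ of its $n$ servers and can serve a request from any $k$ of them. Batch sampling uses this freedom to balance the load by picking the $k$ servers with the shortest queues. Since a request waits for its slowest piece, one wants long queues to be as rare as possible.

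Li, Ramamoorthy and Srikant \cite{LRS} computed the mean field queue length distribution $\bar u$ for this scheme, and Budhiraja and Friedlander \cite{BF} proved limit theorems on finite time intervals. Friedlander \cite{F} studied the stability of $\bar u$ and the interchange of the limits $n\to\infty$ and $t\to\infty$. He also placed the tail of $\bar u$ between two doubly exponential sequences, with exponents $L/k$ and $L-k+1$. The model of \cite{BF,F} requires every set of $L$ servers to hold the same number of files. For a $(14,10)$ code on a thousand servers this means more than $10^{30}$ files. This leaves open how many files are needed for long queues to be as rare as $\bar u$ predicts, and what happens when there are fewer.

We answer these questions for exponential service at every fixed load $\lambda<1$. We require that all servers be addressed at the same rate and that any two share only a small fraction of their requests. To describe the results, suppose that each server holds $D$ equally popular files, with $D$ large, and that two servers share at most one file. The stationary tail of every queue then has two regimes. Up to level $\log\log D/\log(L-k+1)$ it is doubly exponential with exponent $L-k+1$, the minimum distance of the code. After that, each level costs only a factor of order $D^{-L/k}$, because $L/k$ requests for one file raise all $L$ of its queues by one. Both exponents of \cite{F} thus have a role in the finite system. Our bounds are uniform in $n$, and as $D\to\infty$ they give
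\begin{equation}\label{eq:main}
\max_v Q_v=(1+o(1))\left(\frac{\log\log n}{\log(L-k+1)}+\frac kL\,\frac{\log n}{\log D}\right)
\end{equation}
in probability, where $Q_v$ is the stationary length of queue $v$. The longest queue is therefore asymptotically the same as with all $\binom nL$ sets in use exactly when $\log D\gg\log n/\log\log n$. When $\log D\ll\log n/\log\log n$, no routing rule and no other arrangement of $D$ files per server improves on \eqref{eq:main}.

The difficulty lies in the upper bound. A server whose neighbors all have long queues receives tasks at rate $\lambda L/k$, which may exceed its service rate. A Lyapunov function for the whole system shows that this is unusual for an average server, and a branching approximation is accurate up to a power of $1/D$. Neither reaches the probabilities in \eqref{eq:main}, which are of order $1/n$ with $n$ arbitrarily large compared with $D$. Our main tool is a bound on the joint exponential moments of any set of queues of size up to a small multiple of $D$. It comes from an inequality, over a long but fixed time interval, that bounds a product over such a set by an average of products over sets that are \emph{no larger}. The usual hierarchy of moments therefore closes.

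Section \ref{sec:main} describes the model and states the results. Section \ref{sec:ode} proves some estimates on the mean field ODE. The moment bound, Theorem \ref{thm:moment}, is proved in Section \ref{sec:moment}. Sections \ref{sec:mf}, \ref{sec:tail} and \ref{sec:max} treat the approximation by $\bar u$, the tails and the longest queue, in that order.

\subsection{Related Work}
For $k=1$ the fixed point $\bar u$ is due to \cite{VDK,Mitz}. Luczak and McDiarmid \cite{LM} showed that, with $k=1$ and uniform sampling, the longest queue is $\log\log n/\log L+O(1)$. For the supermarket model on graphs, \cite{BMW} proves the mean field limit on finite time intervals. Rutten and Mukherjee \cite{RM} bound the stationary distance between the occupancy measure and $\bar u$ without assuming expansion. These two papers concern averages over servers and do not determine the longest queue. Fernley and Gerencs\'er \cite{FG} find the order of the longest queue on a hypergraph that is randomly rewired over time. There the rewiring speed plays a role similar to that of $D$.

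The closest results for a fixed sparse structure concern balls and bins, where there are no departures. Kenthapadi and Panigrahy \cite{KP} showed that two choices along the edges of a $D$-regular graph give a maximum load of order $\log\log n+\log n/\log D$, once $D$ exceeds a power of $\log n$. The quantity $\log\log n/\log(L-k+1)$ appears in Park's analysis \cite{Park} of batch allocation with uniform choices. To our knowledge, \eqref{eq:main} and the tail bounds below are new even for $L=2$, $k=1$.

Several of our tools are standard. Monotone couplings are used in \cite{LM,RM}, backward interaction trees in \cite{Graham}, and weighted $\ell_1$ distances for the ODE in \cite{Mitz}. The lower bound from a single overloaded edge goes back to \cite{KP}.

\subsection{Notation}
The letters $c$ and $C$ denote positive constants that depend only on $\lambda,L,k$ and may change from line to line. Constants with subscripts have the same dependence and are fixed. No constant depends on $n$ or on the placement. We write $x_+=\max(x,0)$, $|A|$ for the size of a set, and $\Bin(L,x)$ for a binomial random variable. For a matrix $M$ we put $M(v,A)=\sum_{w\in A}M(v,w)$.

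\section{Model and Results}\label{sec:main}

Fix integers $1\le k<L$ and $\lambda\in(0,1)$, and let
\[
d\doteq L-k+1,\qquad \beta\doteq\lambda L/k,\qquad \kappa\doteq\beta(L-1).
\]
There are $n\ge L$ servers, each with its own queue. Service times are independent and exponential with mean one. This differs from \cite{F} by a change of time scale, which does not affect stationary queue lengths.

A \emph{placement} is a family of rates $\lambda_S\ge0$ indexed by the sets $S$ of $L$ servers. Requests for the files stored on $S$ form a Poisson process of rate $\lambda_S$, independently for different $S$. Each request adds one task to each of the $k$ shortest queues in $S$, with ties broken uniformly at random. The placement is \emph{balanced} if
\begin{equation}\label{eq:bal}
\sum_{S\ni v}\lambda_S=\beta\qquad\text{for every server }v.
\end{equation}
Tasks then arrive at total rate $\lambda n$. Define the \emph{overlap} $\del$ and the \emph{smallest share} $\om$ by
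\[
\del\doteq\frac1\beta\max_{v\ne w}\sum_{S\ni v,w}\lambda_S,\qquad
\om\doteq\frac1\beta\min\{\lambda_S:\lambda_S>0\}.
\]
Note that $\del\ge\om$ and $\del\ge1/n$.

We call a balanced placement \emph{$D$-regular} if it comes from equally popular files, $D$ on each server. If no two servers share more than $g$ files, then $1/D\le\om\le\del\le g/D$. For $L=2$, any simple $D$-regular graph is an example with $g=1$. For general $L$, take a prime $p\ge\max(L,D)$, the servers $\{1,\dots,L\}\times\mathbb Z_p$, and as files the lines $\{(i,x+iy):1\le i\le L\}$ with $D$ allowed slopes $y$. Again $g=1$. The \emph{complete} placement of \cite{BF,F} has all $\lambda_S$ equal and $\del=(L-1)/(n-1)$.

The $k$ shortest queues in $S$ hold at most a fraction $k/L$ of the tasks in $S$. Hence, under \eqref{eq:bal}, the drift of $\sum_vq_v^2$ in state $q$ is at most $2n-2(1-\lambda)\sum_vq_v$. The empty state is accessible from every state, so the queue length process $Q(t)$ converges to a unique stationary law. We write $Q$, without a time argument, for a vector with this law.

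Let
\[
\vph(x)\doteq\frac\lambda k\,\E\big(\Bin(L,x)-L+k\big)_+,
\]
which is $\lambda f(x)/k$ in the notation of \cite{F}. The mean field ODE for the fraction $u_m$ of queues of length at least $m$ is
\begin{equation}\label{eq:ode}
\dot u_m=\vph(u_{m-1})-\vph(u_m)-u_m+u_{m+1},\quad m\ge1,\qquad u_0=1.
\end{equation}
It has a unique solution among nonnegative nonincreasing sequences \cite[Lemma 5.3]{F}. The fixed point $\bar u$ is given by $\bar u_0=1$ and $\bar u_{m+1}=\vph(\bar u_m)$. For $H\in\NN_0$, let $u^H$ be the solution with $u_m^H(0)=1_{\{m\le H\}}$.

\begin{lemma}\label{lem:ode}
Let $\alpha=\frac12\log(1/\lambda)$ and $\gamma=(1-\sqrt\lambda)^2/\alpha$. For all $m,H\in\NN_0$ and $t\ge0$:
\begin{enumerate}
\item[i)] $u^H_m(t)\le C\exp\{-\alpha(m-(H-\gamma t)_+)\}$.
\item[ii)] If $H\le\gamma t/2$, then $|u_m^H(t)-\bar u_m|\le Ce^{-ct}$.
\item[iii)] $\bar u_m\le C\exp(-cd^m)$.
\end{enumerate}
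\end{lemma}

Part (iii) was noted in \cite{F}. From now on we fix
\begin{equation}\label{eq:K}
K\doteq\max\{1,(4\kappa+2)/\gamma\}.
\end{equation}
All our upper bounds rest on the following estimate.

\begin{theorem}\label{thm:moment}
There are constants $c_0,C_0$ such that, for every balanced placement and every set $A$ of at most $c_0/\del$ servers,
\[
\E\exp\Big(K\sum_{v\in A}Q_v\Big)\le C_0^{|A|}.
\]
\end{theorem}

In the next three theorems $\del_0>0$ is a sufficiently small constant. The first says that $\bar u$ describes each individual server.

\begin{theorem}\label{thm:mf}
For every balanced placement with $\del\le\del_0$, every server $v$ and every $m\in\NN_0$,
\[
|\PP(Q_v\ge m)-\bar u_m|\le\del^c.
\]
\end{theorem}

The relative error is thus small until $\bar u_m$ falls to a power of $\del$. This happens within a bounded distance of the level
\[
m_\del\doteq\frac{\log\log(1/\del)}{\log d}.
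\]
The next theorem covers all levels.

\begin{theorem}\label{thm:tail}
For every balanced placement with $\del\le\del_0$, every server $v$ and every $m\in\NN_0$:
\begin{enumerate}
\item[i)] If $m\le m_\del$, then $\exp(-Cd^m)\le\PP(Q_v\ge m)\le C\exp(-cd^m)$.
\item[ii)] If $m\ge m_\del$, then
\[
\om^{C}(c\om)^{\frac Lk(m-m_\del)}\le\PP(Q_v\ge m)\le\del^{-C}(C\del)^{\frac Lk(m-m_\del)}.
\]
\end{enumerate}
\end{theorem}

When $\om$ and $\del$ are of the same order, the bounds in (ii) agree up to a constant factor in the geometric ratio and a bounded shift of $m$.

In part (ii) of the next theorem, a \emph{routing rule} is any way of assigning the $k$ tasks of a request, on arrival and irrevocably, to servers holding the file.

\begin{theorem}\label{thm:max}
\begin{enumerate}
\item[i)] For every balanced placement with $\del\le\del_0$, with probability at least $1-C\sqrt\del$,
\[
m_\del+\frac kL\,\frac{\log n}{\log(C/\om)}-C\;\le\;\max_vQ_v\;\le\;m_\del+\frac kL\,\frac{\log n}{\log(c/\del)}+C.
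\]
\item[ii)] For every $D$-regular placement and every routing rule in steady state, with probability at least $1-e^{-D/L^2}$, some queue has length at least $\frac kL\frac{\log n}{\log(CD)}-2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Consider a sequence of balanced placements with $n\to\infty$.
\begin{enumerate}
\item[i)] If $\del\le n^{-\epsilon}$ for a fixed $\epsilon>0$, then $\max_vQ_v=\log\log n/\log d+O(1)$ with probability tending to one. This includes the complete placement.
\item[ii)] If the placements are $D$-regular, $D\to\infty$, and any two servers share at most $D^{o(1)}$ files, then \eqref{eq:main} holds in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate from Theorem \ref{thm:max}(i). In (ii), both $\del$ and $\om$ are $D^{-1+o(1)}$. Put $x=\log n/\log D$, which is at least $1-o(1)$ since $\del\ge1/n$. Then $m_\del\log d=\log\log n-\log x+o(1)$, and $\log x=o(x+\log\log n)$.
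\end{proof}

We make no claim that the constant in the first term of \eqref{eq:main} is optimal among routing rules. For balls and bins, asymmetric tie breaking is known to improve it \cite{Vocking}.

\begin{remark}
Theorems \ref{thm:tail} and \ref{thm:max}(i) remain true if the sums in \eqref{eq:bal} only lie in $[\beta/2,\beta]$. The proofs of the lower bounds change only in their constants. For the upper bound on the tail, take many copies of the system, and fill the deficit of each server $v$ by requests spread evenly over the $L$-sets of copies of $v$. With enough copies this gives a balanced placement with the same overlap, whose queues dominate the original ones by Lemma \ref{lem:mono} below. A union bound over the original servers then bounds the longest queue.
\end{remark}

\section{Proof of Lemma \ref{lem:ode}}\label{sec:ode}

We have $\vph'(x)=\beta\,\PP(\Bin(L-1,x)\ge L-k)$. Hence $\vph$ is convex and increasing, and
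\begin{equation}\label{eq:phi}
\vph'(x)\le\kappa x,\qquad \vph(x)\le\lambda x,\qquad \vph(x)\le Cx^d.
\end{equation}
Thus $\bar u_m\le\lambda^m$ and $\bar u_{m+1}\le C\bar u_m^d$, which gives (iii).

Write $u=u^H$. Since $\dot u_m\le u_{m-1}$, we have $u_m(t)\le t^{m-H}/(m-H)!$ for $m\ge H$, so the series below can be differentiated term by term. For $y=\sum_{m\ge1}e^{\alpha m}u_m$, equations \eqref{eq:ode} and \eqref{eq:phi} give
\[
\dot y\le\lambda e^\alpha+\big[\lambda(e^\alpha-1)-(1-e^{-\alpha})\big]y\le1-\alpha\gamma y.
\]
As $y(0)\le Ce^{\alpha H}$, we get $y(t)\le Ce^{\alpha(H-\gamma t)_+}$. This proves (i).

For (ii), we work on $[t/2,t]$, where both $u_m$ and $\bar u_m$ are at most $Ce^{-\alpha m}$. By \eqref{eq:phi}, $\vph(u_m)-\vph(\bar u_m)=\zeta_m(u_m-\bar u_m)$ with $0\le\zeta_m\le C_1e^{-\alpha m}$. The differences $\Delta_m=|u_m-\bar u_m|$ satisfy $\Delta_0=0$ and, almost everywhere,
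\[
\dot\Delta_m\le\zeta_{m-1}\Delta_{m-1}-(\zeta_m+1)\Delta_m+\Delta_{m+1}.
\]
Let $g_1=1$, $g_{m+1}=g_m\min\{e^{\alpha/2},e^{\alpha m}/(2C_1)\}$ and $G_m=g_1+\dots+g_m$. Both $g_m$ and $G_m$ are of order $e^{\alpha m/2}$, so
\[
\frac{d}{dt}\sum_{m\ge1}G_m\Delta_m\le\sum_{m\ge1}(\zeta_mg_{m+1}-g_m)\Delta_m\le-\frac12\sum_{m\ge1}g_m\Delta_m\le-c\sum_{m\ge1}G_m\Delta_m.
\]
The sum $\sum G_m\Delta_m$ is at most $C$ at time $t/2$, and (ii) follows. \qed

\section{Proof of Theorem \ref{thm:moment}}\label{sec:moment}

We construct the process from independent Poisson processes. Each set $S$ has its stream of requests. Each request carries a uniform random ordering of $S$, which is used to break ties. Each server has a rate one clock, whose \emph{service marks} remove a task if one is present.

\begin{lemma}\label{lem:mono}
Let $q\le q'$ coordinatewise. Applying the same request or service mark to both states preserves this order and does not increase $\sum_v(q'_v-q_v)$. Consequently, $Q(t)$ is increasing in the initial state and in the set of requests, and decreasing in the set of service marks.
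\end{lemma}

\begin{proof}
This is clear for a service mark. A request adds $k$ tasks to each state. Suppose that it selects $v$ in state $q$ and that $q_v=q_v'$. Every server ranked after $v$ in $q$ is also ranked after $v$ in $q'$, so $v$ is selected in $q'$ as well.
\end{proof}

Define
\[
W(v,w)\doteq\frac1\kappa\sum_{S\ni v,w}\lambda_S\quad(v\ne w),\qquad W(v,v)\doteq0,\qquad \Gamma\doteq\sum_{j\ge1}2^{-j}W^j.
\]
By \eqref{eq:bal}, both matrices are stochastic, and their entries are at most $\del$.

We will inspect the Poisson processes a piece at a time while maintaining a set $F$ of \emph{used} servers. It has three properties: every inspected request stream belongs to a set meeting $F$, every request found is contained in $F$, and every inspected clock belongs to a server of $F$. Given what has been seen, the uninspected parts are still independent Poisson processes.

Fix a time $t$, a number $N\ge L$, and at most $L$ \emph{roots} outside $F$. An \emph{exploration} scans the interval $(0,t)$ backwards, starting with the roots as its active servers. When it finds a request containing an active server, all servers of that request become active. It stops and \emph{fails} if this request contains a server of $F$ or two previously active servers, or if the number of active servers now exceeds $N$. If it reaches time $0$, it \emph{succeeds}. In that case the active servers form its \emph{cluster}, and we inspect their clocks. In either case the active servers, at most $N+L$ in number, are then added to $F$.

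After a success, the queue length of a root just before time $t$ is determined by the initial lengths in the cluster, the requests found and the inspected clocks. The \emph{$H$-value} of the root is the result of this computation when all initial lengths are replaced by $H$. By Lemma \ref{lem:mono}, the true length is at least the $0$-value. It is at most the $H$-value if $Q_w(0)\le H$ throughout the cluster.

We compare an exploration with a branching process of particles labelled by servers, started from the roots. Going backwards in time, a particle with label $v$ has a request for $S$ at rate $\lambda_S$, for each $S\ni v$. This creates $L-1$ new particles labelled by $S\setminus\{v\}$. Labels may repeat. Every particle has its own clock and every request its own ordering, so $H$-values are defined as before.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item[i)] In the branching process of duration $t$ started from $w$, the expected number of particles with label in a set $E$ is $e^{\kappa tW}(w,E)$. The $H$-value of the root is at least $m$ with probability $u^H_m(t)$.
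\item[ii)] Given everything inspected earlier, an exploration can be coupled with the branching process so that it succeeds and coincides with that process, except with probability at most
\begin{equation}\label{eq:fail}
Le^{\kappa t}/N+\beta t\del N(N+|F|).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
A particle with label $v$ creates particles with label $w$ at rate $\kappa W(v,w)$, which gives the first claim. By \eqref{eq:bal}, the law of the unlabelled process does not depend on the root. Let $u(t)$ be the tail of its $H$-value. Followed forwards in time, the root is served at rate one and meets requests at rate $\beta$. At a request at time $s$, the $L$ lengths involved are independent with tail $u(s)$. The number of selected queues of length at least $m$ is then distributed as $(\Bin(L,u_m(s))-L+k)_+$. By symmetry, the probability flux of the root from $m-1$ to $m$ is $\vph(u_{m-1}(s))-\vph(u_m(s))$. Thus $u$ solves \eqref{eq:ode}, and $u=u^H$.

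For (ii), a stream whose set avoids $F$ and contains exactly one active server has not been inspected. It therefore produces requests at the same rate in both processes. Any other stream containing an active server produces requests in the exploration at a rate no larger than in the branching process. Here we use that no request found earlier contains an active server. So the two processes can be made to agree until the branching process repeats a label, uses a label in $F$, or exceeds $N$ particles. The last event has probability at most $Le^{\kappa t}/N$. Before it occurs, the first two occur at total rate at most $N\beta\del(N+|F|)$.
\end{proof}

The next lemma is the main step. For a state $q$, a set $A$ and $v\in A$, define the trimmed average
\begin{equation}\label{eq:trim}
y_v\doteq\min_{|E|\le2|A|}\ \sum_{w\notin E}\Gamma(v,w)e^{Kq_w}.
\end{equation}

\begin{lemma}\label{lem:step}
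There are constants $T$, $c_0$ and $C_0\ge1$ such that, if $Q(0)=q$ and $1\le|A|\le c_0/\del$, then
\[
\E\prod_{v\in A}e^{KQ_v(T)}\le\prod_{v\in A}\frac{C_0+e^{Kq_v}+y_v}{3}.
\]
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $16\kappa\eta e^{Kk}\le1$. By Lemma \ref{lem:ode}(i), there is a constant $x\ge0$ such that $u_m^H(t)\le\eta$ whenever $m\ge(H-\gamma t)_++x$. The integer $T$ is chosen at the end. The constants $N$, $J$ and $c_0$ will depend on $T$, but the constants $C$ in this proof will not.

For $v\in A$ and $t\le T$, let $H_v(t)$ be the least $H\in\NN_0$ with $\Gamma(v,\{w:q_w>H\})\le\eta e^{-2\kappa t}$, and put
\[
\ell_v(t)\doteq(H_v(t)-\gamma t)_++x.
\]
By minimality, $\Gamma(v,\{w:q_w\ge H_v(t)\})\ge\eta e^{-2\kappa t}$. We require $4c_0\le\eta e^{-2\kappa T}$. Deleting $2|A|$ servers then removes at most half of this mass, so $y_v\ge\frac\eta2e^{KH_v(t)-2\kappa t}$. Since $K\gamma\ge2\kappa+1$, we obtain
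\begin{equation}\label{eq:level}
e^{K(\ell_v(t)+1)}\le C(1+e^{-t}y_v).
\end{equation}

\emph{Good and bad requests.} Start with $F=A$, and go through the requests in $(0,T]$ that meet $A$ in order of time. Consider such a request for $S$ at time $t$, and let $v\in S\cap A$. If $S\setminus\{v\}$ meets $F$, call the request bad and add $S$ to $F$. Otherwise explore $(0,t)$ from the roots $S\setminus\{v\}$. Call the request good if
\begin{itemize}
\item the exploration succeeds,
\item $q_w\le H_v(t)$ throughout its cluster, and
\item the $H_v(t)$-value of every root is at most $\ell_v(t)$.
\end{itemize}
Otherwise call it bad. This procedure never inspects a clock of $A$ and never looks beyond the current time.

At a good request, every server of $S\setminus\{v\}$ has length at most $\ell_v(t)$. Since $k<L$, the server $v$ can then receive a task only if its own length is at most $\ell_v(t)$.

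Let $R$ be the number of requests meeting $A$ in $(0,T]$, and let $B$ be the number of bad ones. Put $J=\lceil\beta Te^{Kk+1}\rceil$, and let $B'$ count the bad requests among the first $J|A|$. While these are being processed, $|F|\le|A|(1+J(N+L))$. We bound the conditional rate of bad requests containing a given $v\in A$ during this period.

Requests containing another server of $F$ have rate at most $\beta\del|F|$. Requests for which the coupling of Lemma \ref{lem:tree} breaks down have rate at most $\beta$ times \eqref{eq:fail}. Taking $N$ large and then $c_0$ small makes the sum of these two rates at most $\kappa\eta$. Next let $E=\{w:q_w>H_v(t)\}$. Requests whose branching process has a label in $E$ have rate at most
\[
\kappa\,(We^{\kappa tW})(v,E)\le2\kappa e^{2\kappa t}\,\Gamma(v,E)\le2\kappa\eta,
\]
where we used $(\kappa t)^j/j!\le2^{-j}e^{2\kappa t}$. Finally, by the choice of $x$, requests whose branching process has a root with $H_v(t)$-value above $\ell_v(t)$ have rate at most $\kappa\eta$.

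Thus $B'$ counts the points of a process with conditional intensity at most $4\kappa\eta|A|$. Hence $\E e^{KkB'}\le\exp(4\kappa\eta e^{Kk}T|A|)\le e^{T|A|/4}$. Also, $R$ is Poisson with mean at most $\beta T|A|$. Splitting according to whether $R\le J|A|$, we get
\begin{equation}\label{eq:bad}
\E e^{KkB}\le\E e^{KkB'}+e^{-J|A|}\,\E e^{(Kk+1)R}\le2e^{T|A|/4}.
\end{equation}

\emph{The queues of $A$.} Let $B_v$ be the number of tasks that $v$ receives from bad requests, so that $\sum_{v\in A}B_v\le kB$. Let $\sigma_v(t)$ be the number of service marks of $v$ in $(t,T]$. Let $\tau$ be the last time in $(0,T]$ at which $v$ receives a task from a good request or has a service mark while empty. Then
\[
Q_v(T)\le\ell_v(\tau)+1+B_v-\sigma_v(\tau).
\]
If there is no such time, then $Q_v(T)\le q_v+B_v-\sigma_v(0)$. By \eqref{eq:level}, in both cases $e^{KQ_v(T)}\le e^{KB_v}Y_v$, where
\[
Y_v\doteq e^{Kq_v-K\sigma_v(0)}+C+Cy_v\sum_{j=1}^Te^{-j-K\sigma_v(j)}.
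\]
Since $K\ge1$, we have $\E e^{-K\sigma_v(j)}\le e^{-(T-j)/2}$. Therefore $\E Y_v\le C+Ce^{-T/2}(e^{Kq_v}+y_v)$.

Each $Y_v$ depends only on the clock of $v$, so these variables are independent of each other and of $B$. With \eqref{eq:bad} this gives
\[
\E\prod_{v\in A}e^{KQ_v(T)}\le\prod_{v\in A}\Big(Ce^{T/4}+Ce^{-T/4}(e^{Kq_v}+y_v)\Big).
\]
It remains to choose $T$ with $Ce^{-T/4}\le1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Let $\Psi_A(q)=\prod_{v\in A}(e^{Kq_v}/C_0)$, with $\Psi_\emptyset=1$. Divide the inequality of Lemma \ref{lem:step} by $C_0^{|A|}$ and expand the product. The right side becomes the average, over the $3^{|A|}$ pairs of disjoint sets $A_1,A_2\subset A$, of
\[
\Psi_{A_1}(q)\prod_{v\in A_2}(y_v/C_0).
\]
Write $A_2=\{v_1,\dots,v_j\}$. Bound $y_{v_1},\dots,y_{v_j}$ in turn by \eqref{eq:trim}. For $y_{v_i}$, call the summation index $w_i$ and take $E=A\cup\{w_1,\dots,w_{i-1}\}$. The last display is then at most
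\[
\sum_{\substack{w_1,\dots,w_j\notin A\\ \text{distinct}}}\ \prod_{i=1}^j\Gamma(v_i,w_i)\ \Psi_{A_1\cup\{w_1,\dots,w_j\}}(q).
\]
So $\E[\Psi_A(Q(T))\mid Q(0)=q]$ is bounded by a combination of the $\Psi_{A'}(q)$ with $|A'|\le|A|$. The coefficients are nonnegative, do not depend on $q$, and have sum at most one.

Start the system empty. By induction, $\E\Psi_A(Q(iT))\le1$ for all $i\in\NN_0$ and all $A$ with $|A|\le c_0/\del$. Let $i\to\infty$ and apply Fatou's lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:mf}}\label{sec:mf}

We prove the theorem together with an estimate on
\[
U_v(m)\doteq\sum_wW(v,w)1_{\{Q_w\ge m\}},
\]
the weighted fraction of the neighbors of $v$ that have at least $m$ tasks.

\begin{lemma}\label{lem:env}
Let $s=\lfloor\del^{-1/4}\rfloor$. There is a constant $c_1\in(0,1)$ such that, for $\del\le\del_0$ and all $v$ and $m$,
\[
\E\,U_v(m)^s\le(\bar u_m+\del^{c_1})^s.
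\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mf} and Lemma \ref{lem:env}]
Let $Q(0)$ be stationary and independent of the Poisson processes. Put
\[
t=\frac{\log(1/\del)}{16\kappa},\qquad N=e^{2\kappa t}=\del^{-1/8},\qquad H=\lfloor\gamma t/2\rfloor.
\]
By Lemma \ref{lem:ode}(ii), both $u^0_m(t)$ and $u^H_m(t)$ are within $C\del^c$ of $\bar u_m$. By \eqref{eq:K},
\[
\epsilon\doteq NC_0e^{-KH}\le Ce^{-t}\le C\del^c.
\]
If $|F|\le s(N+L)$, then $\del|F|$ and \eqref{eq:fail} are also at most $C\del^c$.

Explore $(0,t)$ from the root $v$ with $F=\emptyset$. The cluster is independent of $Q(0)$. By Theorem \ref{thm:moment}, it contains a server with $Q_w(0)>H$ with probability at most $\epsilon$. Lemma \ref{lem:tree} now gives
\[
u^0_m(t)-C\del^c\le\PP(Q_v(t)\ge m)\le u^H_m(t)+C\del^c.
\]
This proves the theorem, after reducing $c$ and $\del_0$.

For the lemma, start again with $F=\emptyset$. Draw $w_1,\dots,w_s$ independently from $W(v,\cdot)$, one at a time, and explore from each. If $w_i$ is already in $F$, count this as a failure. Let $I_i$ indicate that the $i$-th exploration fails or that its $H$-value is at least $m$. Let $\mathcal C_i$ be its cluster, taken to be empty after a failure. The clusters are disjoint, and
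\[
1_{\{Q_{w_i}(t)\ge m\}}\le I_i+\sum_{w\in\mathcal C_i}e^{K(Q_w(0)-H)}.
\]
Multiply these inequalities, expand, and integrate over $Q(0)$ using Theorem \ref{thm:moment}, which applies since $s\le c_0/\del$. This gives
\[
\E\,U_v(m)^s\le\E\prod_{i=1}^s(I_i+\epsilon).
\]
Given the earlier explorations, $I_i$ has mean at most $\bar u_m+C\del^c$. The lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:tail}}\label{sec:tail}

If $m\le m_\del$, then $\del\le\exp(-d^m)$. The upper bound in (i) therefore follows from Theorem \ref{thm:mf} and Lemma \ref{lem:ode}(iii).

For the upper bound in (ii) we use two observations. First, a selected queue is no longer than an unselected one. So, whenever $Q_v\ge m$,
\begin{equation}\label{eq:rate}
\text{tasks join $v$ at rate at most }\kappa U_v(m).
\end{equation}
Second, for every integer $j\ge1$ and every $\rho\ge2j\del$,
\begin{equation}\label{eq:fact}
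\PP(U_v(m)\ge\rho)\le(2/\rho)^j\max_{|A|=j}\PP(Q_w\ge m\text{ for all }w\in A).
\end{equation}
Indeed, on the event $U_v(m)\ge\rho$, the sum of $\prod_{i\le j}W(v,w_i)1_{\{Q_{w_i}\ge m\}}$ over distinct $w_1,\dots,w_j$ is at least $(\rho-j\del)^j$.

We first show that, above level $m_\del$, a server very rarely has more than a fraction of order $\del$ of its neighbors that high.

\begin{lemma}\label{lem:crowd}
There are a constant $r\in\NN$ and an integer $m_1\in[m_\del,m_\del+C]$ such that, for $\del\le\del_0$, all $v$ and all $i\in\NN_0$,
\[
\PP(U_v(m_1+i)\ge2r\del)\le\del^{(L+1)i-C}.
\]
\end{lemma}

\begin{proof}
Let $m_1$ be the least integer $m\ge m_\del$ with $\bar u_m\le\del^{c_1}$. By Lemma \ref{lem:ode}(iii), $m_1\le m_\del+C$. Let $\rho=\del^{c_1/3}$, and let $s$ be as in Lemma \ref{lem:env}. For $m\ge m_1$, that lemma and Markov's inequality give $\PP(U_v(m)\ge\rho)\le\rho^s$. Theorem \ref{thm:moment} and \eqref{eq:fact} bound the same probability by $(2C_0e^{-m}/\rho)^s$. Taking the geometric mean of these bounds with weights $2/3$ and $1/3$, we find
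\begin{equation}\label{eq:rough}
\PP(U_v(m)\ge\rho)\le(2C_0\rho e^{-m})^{s/3}\le e^{-sm/3},\qquad m\ge m_1.
\end{equation}

Choose the constant $r$ so that $\rho^{r/(2k)}\le\del^{2L+2}$, and take $\del_0$ small enough that $\kappa r\rho\le\sqrt\rho\le1/2$. Fix a set $A$ of $r$ servers and an integer $j\ge1$. Let
\[
Z=\sum_{v\in A}(Q_v-m_1-j)_+.
\]
For $z\in\NN_0$, the variable $(Z-z)_+$ is integrable, so its stationary mean drift is zero. Services reduce it at rate at least one when $Z>z$. Requests can increase it only when $Z>z-k$. By \eqref{eq:rate} and \eqref{eq:rough},
\[
\PP(Z>z)\le\kappa\sum_{v\in A}\E\big[U_v(m_1+j)1_{\{Z>z-k\}}\big]\le\sqrt\rho\,\PP(Z>z-k)+\kappa re^{-sj/3}.
\]
Apply this $\lceil rj/k\rceil$ times, starting from $z=rj-1$. For small $\del_0$ we get
\[
\PP(Q_v\ge m_1+2j\text{ for all }v\in A)\le\rho^{rj/(2k)}+2\kappa re^{-sj/3}\le2\del^{(2L+2)j}.
\]
The final bound is trivially true for $j=0$ as well. Now take $j=\lfloor i/2\rfloor$, and apply \eqref{eq:fact} with sets of size $r$ and threshold $2r\del$.
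\end{proof}

We now obtain the exponent $L/k$. The idea is to place $L$ tokens on the servers and to multiply one exponential factor for each token. If a request raises more than $k$ tokens, then some token can be moved to a server that has none, without decreasing the product. Such moves can be made at most $L-1$ times in succession.

\begin{lemma}\label{lem:token}
Define $\theta>0$ by $\theta^{-k}=(1+8L\kappa r)\del$, and let $h_v=(Q_v-m_1)_+$. For $\del\le\del_0$ and all $v$, we have $\E\,\theta^{Lh_v}\le\del^{-C}$.
\end{lemma}

\begin{proof}
We may assume $2\le\theta\le1/\del$. We work with the process started empty, on a finite interval $[0,t_0]$. Its queues are bounded by Poisson variables, so all expectations below are finite. By Lemma \ref{lem:mono}, the bound of Lemma \ref{lem:crowd} holds for this process at all times.

Call $v$ \emph{crowded} if $Q_v\ge m_1$ and $U_v(Q_v)\ge2r\del$. Then
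\begin{equation}\label{eq:crowded}
\E\big[\theta^{Lh_v}1_{\{v\text{ crowded}\}}\big]\le\sum_{i\ge0}\theta^{Li}\del^{(L+1)i-C}\le\del^{-C}.
\end{equation}
For $a\in\NN_0^n$ with $\sum_va_v=L$, let $\Phi_a=\prod_v\theta^{a_vh_v}$ and $A(a)=\{v:a_v>0\}$. Let $X_i$ be the supremum of $\E\Phi_a$ over times in $[0,t_0]$ and over all $a$ with $|A(a)|=i$. Put $X_{L+1}=0$.

We bound the drift of $\Phi_a$. If $\Phi_a>1$, then some service divides it by at least $\theta$. So services contribute at most $1-\Phi_a/2$. Now consider a request for $S$ that selects the set $I\subset S$.

Suppose first that $\sum_{v\in I}a_v\le k$. The request multiplies $\Phi_a$ by at most $\theta^k$, and it has no effect unless it selects some $v\in A(a)$ with $Q_v\ge m_1$. If no server of $A(a)$ is crowded, then by \eqref{eq:rate} such requests contribute at most $2L\kappa r\del\theta^k\Phi_a\le\Phi_a/4$. In any case they contribute at most $L\beta\theta^k\Phi_a$.

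Suppose next that $\sum_{v\in I}a_v>k$. Then some $v\in I$ has $a_v\ge2$. Fewer than $L-k$ tokens lie on the $L-k$ servers of $S\setminus I$, so some $w\in S\setminus I$ has $a_w=0$. Let $a^{vw}$ be obtained from $a$ by moving one token from $v$ to $w$. Then $|A(a^{vw})|=|A(a)|+1$. Since $Q_w\ge Q_v$, we also have $\Phi_a\le\Phi_{a^{vw}}$. The request therefore increases $\Phi_a$ by at most $\theta^L\Phi_{a^{vw}}$.

Altogether, the drift of $\Phi_a$ is at most
\[
1-\frac14\Phi_a+L\beta\theta^k\sum_{v\in A(a)}\Phi_a1_{\{v\text{ crowded}\}}+\kappa\theta^L\sum_{v:\,a_v\ge2}\ \sum_{w:\,a_w=0}W(v,w)\Phi_{a^{vw}}.
\]
Apply H\"older's inequality to the $L$ factors of $\Phi_a$, attaching the indicator to a factor $\theta^{h_v}$. By \eqref{eq:crowded},
\[
\E\big[\Phi_a1_{\{v\text{ crowded}\}}\big]\le\del^{-C}X_1^{1-1/L},\qquad v\in A(a).
\]
Initially $\Phi_a=1$, and $X_1\ge1$. Integrating the drift inequality thus gives
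\[
X_i\le\del^{-C}\big(X_1^{1-1/L}+X_{i+1}\big),\qquad 1\le i\le L.
\]
It follows that $X_1\le\del^{-C}X_1^{1-1/L}$, and so $X_1\le\del^{-C}$. This bound does not depend on $t_0$, and Fatou's lemma transfers it to the stationary law.
\end{proof}

Markov's inequality now gives $\PP(Q_v\ge m)\le\del^{-C}\theta^{-L(m-m_1)}$ for every $m$. Since $m_1\le m_\del+C$, this is the upper bound in (ii).

For the lower bounds it suffices, by Lemma \ref{lem:mono}, to consider the process started empty at any convenient time. The Harris--FKG inequality \cite[Theorem 20.4]{LP} states that bounded increasing functions of a Poisson process are nonnegatively correlated. Apply it first to the requests and then to the service marks. By Lemma \ref{lem:mono}, for any set $A$,
\begin{equation}\label{eq:fkg}
\PP(Q_v(t)\ge m\text{ for all }v\in A)\ge\prod_{v\in A}\PP(Q_v(t)\ge m).
\end{equation}

Let $t_m=1-2^{-m}$ and $p_m=\min_v\PP(Q_v(t_m)\ge m)$. Fix $v$. With probability at least $c2^{-m}$, the following three things happen in $(t_m,t_{m+1}]$: some request contains $v$, the first such request puts $v$ first in its ordering, and none of its servers has a service mark. This event and the set $S$ of that request are independent of $Q(t_m)$.

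Suppose in addition that $v$ and $d-1$ prescribed other servers of $S$ have length at least $m$ at time $t_m$. When the request arrives, either $v$ already has length above $m$, or it is ranked before $L-k$ servers and is selected. By \eqref{eq:fkg}, $p_{m+1}\ge c2^{-m}p_m^d$. As $p_0=1$ and $d\ge2$,
\begin{equation}\label{eq:pm}
p_m\ge\exp(-Cd^m),
\end{equation}
which is the lower bound in (i).

Say that a set $S$ with $\lambda_S>0$ has a \emph{burst of length $j$} from a given time if each of the next $j$ unit intervals contains a request for $S$ and no service mark of a server in $S$. This has probability
\begin{equation}\label{eq:burst}
\big((1-e^{-\lambda_S})e^{-L}\big)^j\ge(c_2\lambda_S/\beta)^j\ge(c_2\om)^j,
\end{equation}
for a constant $c_2<1$. A burst raises $\min_{v\in S}Q_v$ by at least $\lfloor jk/L\rfloor$. To see this, use Lemma \ref{lem:mono} to lower all queues of $S$ to their minimum and to delete all other requests. The lengths in $S$ then stay within one of each other, while their sum grows by at least $jk$.

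Let $m\ge m_\del$ and $m'=\lfloor m_\del\rfloor$, and pick $S\ni v$ with $\lambda_S>0$. By \eqref{eq:fkg} and \eqref{eq:pm}, all queues of $S$ have length at least $m'$ at time $t_{m'}$ with probability at least $\del^C\ge\om^C$. A subsequent burst of length $\lceil\frac Lk(m-m')\rceil$ brings $v$ to level $m$. With \eqref{eq:burst}, this gives the lower bound in (ii). \qed

\section{Proof of Theorem \ref{thm:max}}\label{sec:max}

By Theorem \ref{thm:tail}(ii) and a union bound, $\PP(\max_vQ_v\ge m)\le\del$ as soon as
\[
m\ge m_\del+\frac kL\,\frac{\log n+C\log(1/\del)}{\log(c/\del)}.
\]
For small $\del_0$ we have $\log(c/\del)\ge\frac12\log(1/\del)$, and the upper bound in (i) follows.

For the lower bound we again start the system empty. By \eqref{eq:pm}, there is an integer $m'\ge m_\del-C$ with $p_{m'}^L\ge\del^{1/4}$. Call $S$ \emph{high} if $\lambda_S>0$ and all its queues have length at least $m'$ at time $t_{m'}$. Let
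\[
X=\frac1\beta\sum_{S\text{ high}}\lambda_S.
\]
Since $\sum_S\lambda_S=n\beta/L$, inequality \eqref{eq:fkg} gives $\E X\ge n\del^{1/4}/L$.

The Poincar\'e inequality \cite[Theorem 18.7]{LP} bounds the variance of a function of a Poisson process by the integral, against the intensity measure, of the mean squared effect of adding one point. By Lemma \ref{lem:mono}, an added request or service mark changes at most $k$ queues at time $t_{m'}$. By \eqref{eq:bal}, it therefore changes $X$ by at most $k$. The total intensity on $[0,1]$ is at most $2n$, so the variance of $X$ is at most $2nk^2$. Chebyshev's inequality and $\del\ge1/n$ give
\[
\PP\Big(X<\frac{n\del^{1/4}}{2L}\Big)\le\frac{C}{n\sqrt\del}\le C\sqrt\del.
\]

The sets that meet a given set have total rate at most $L\beta$. A maximal family of disjoint high sets thus has at least $X/L$ members. Their bursts from time $t_{m'}$ are independent of each other and of the past. Take
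\[
j=\left\lfloor\frac{\log(n\sqrt\del)}{\log(1/(c_2\om))}\right\rfloor\ge\frac{\log n}{\log(1/(c_2\om))}-2.
\]
By \eqref{eq:burst}, each member has a burst of length $j$ with probability at least $1/(n\sqrt\del)$. Given $X\ge n\del^{1/4}/(2L)$, the probability that none has one is at most $\exp(-\del^{-1/4}/(2L^2))\le C\sqrt\del$. A burst produces a queue of length at least $m'+\lfloor jk/L\rfloor$ at time $t_{m'}+j$. The stationary process dominates the one started empty, so (i) is proved.

For (ii) we take $C=1/c_2$. We may assume $n\ge D$, since the claim is otherwise trivial. As above, there are at least $n/L^2$ disjoint sets with $\lambda_S>0$, and each has $\lambda_S\ge\beta/D$. Let
\[
j=\left\lfloor\frac{\log(n/D)}{\log(CD)}\right\rfloor\ge\frac{\log n}{\log(CD)}-2.
\]
By \eqref{eq:burst}, each of these sets has a burst of length $j$ from time $0$ with probability at least $D/n$, independently of the others. So one of them has a burst with probability at least $1-e^{-D/L^2}$. Under any routing rule, its $L$ servers then receive at least $jk$ tasks and complete none. One of them has length at least $jk/L$ at time $j$, and (ii) follows by stationarity. \qed

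\begin{thebibliography}{99}
\small

\bibitem{BF} A. Budhiraja and E. Friedlander. Diffusion approximations for load balancing mechanisms in cloud storage systems. \emph{Adv. Appl. Probab.} 51, 2019. arXiv:1706.09914.

\bibitem{BMW} A. Budhiraja, D. Mukherjee and R. Wu. Supermarket model on graphs. \emph{Ann. Appl. Probab.} 29, 2019. arXiv:1712.07607.

\bibitem{FG} J. Fernley and B. Gerencs\'er. The supermarket model on a dynamic regular hypergraph. arXiv:2507.03931, 2025.

\bibitem{F} E. Friedlander. Steady-state behavior of some load balancing mechanisms in cloud storage systems. arXiv:1801.02979, 2018.

\bibitem{Graham} C. Graham. Chaoticity on path space for a queueing network with selection of the shortest queue among several. \emph{J. Appl. Probab.} 37, 2000.

\bibitem{KP} K. Kenthapadi and R. Panigrahy. Balanced allocation on graphs. In \emph{Proc. ACM--SIAM SODA}, 2006.

\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

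\bibitem{LRS} B. Li, A. Ramamoorthy and R. Srikant. Mean-field-analysis of coding versus replication in cloud storage systems. In \emph{Proc. IEEE INFOCOM}, 2016.

\bibitem{LM} M. J. Luczak and C. McDiarmid. On the maximum queue length in the supermarket model. \emph{Ann. Probab.} 34, 2006.

\bibitem{Mitz} M. Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.} 12, 2001.

\bibitem{Park} G. Park. A generalization of multiple choice balls-into-bins. In \emph{Proc. ACM PODC}, 2011.

\bibitem{RM} D. Rutten and D. Mukherjee. Mean-field analysis for load balancing on spatial graphs. arXiv:2301.03493, 2023.

\bibitem{Vocking} B. V\"ocking. How asymmetry helps load balancing. \emph{J. ACM} 50, 2003.

\bibitem{VDK} N. D. Vvedenskaya, R. L. Dobrushin and F. I. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Probl. Inf. Transm.} 32, 1996.

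\end{thebibliography}

\end{document}
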